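\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\In}{\mathbf{In}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{How much grass can a noise collector remove?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noise collector is an $N\times\Sigma$ matrix with unit columns that is appended to an $N\times K$ imaging matrix to stabilize $\ell_1$-minimization. Experiments suggest that $\Sigma\approx10K$ columns suffice. We prove lower bounds for the grass, the $\ell_1$-mass that remains in the image away from the sources. The noise is white and Gaussian with energy $\delta^2$, the sources and $\delta$ are fixed, and $K$ and $\Sigma$ grow polynomially with $N$. If the imaging matrix has $K>N$ independent uniform columns, the least expected grass over \emph{all} collectors independent of it is of order
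\[
\delta\,\frac{K}{K+\Sigma}\sqrt{\frac{N}{\ln((K+\Sigma)/N)}},\qquad K+\Sigma\ge3N .
\]
A random collector attains this order, and $\Sigma$ of order $K\sqrt{N/\ln N}$ is necessary and sufficient for bounded grass. For every deterministic imaging matrix of bounded norm with $K\ge N$, a random collector with $10K$ columns leaves expected grass of order at least $\delta\sqrt N$ outside any fixed set of $o(N)$ pixels. Both lower bounds have versions for weighted $\ell_1$-minimization. A collector tailored to the imaging matrix can do much better. For a unitary matrix we construct one with $O(N\ln N)$ columns whose expected grass tends to zero.
\end{abstract}

\section{Introduction}
We study the recovery of an image $\rho\in\mC^K$ with $M$ nonzero entries from $N\le K$ noisy measurements
\begin{equation}\label{data}
b=\Ac\rho+\frac{\delta}{\sqrt N}\,g .
\end{equation}
The columns of the model matrix $\Ac$ have unit length. The vector $g$ is standard complex Gaussian, so the noise has expected energy $\delta^2$.

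The minimal $\ell_1$-norm solution of $\Ac x=b$ explains the noise by many weak false sources, known as grass. Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} relate the grass to the constant $\gamma$, the largest $\ell_1$-norm needed to represent a unit data vector. This constant is also the basis of the quotient property in compressed sensing \cite{Woj,BA}. To keep it from growing like $\sqrt N$, they append to $\Ac$ a noise collector $\Cc$ with $\Sigma$ unit columns. They prove that exponentially many columns give $\gamma\le18M^2$, and they observe good images with at most about $10K$ random columns. In \cite{NC} the same authors note that false sources survive in such experiments. They remove them by taking $N^\beta$ random columns, $\beta>1$, and putting a weight $\tau$ of order $\sqrt{\ln N}$ on the image.

The constant $\gamma$ itself is well understood. Any $P\ge N$ unit vectors have $\gamma\gtrsim\sqrt{N/\ln(eP/N)}$ \cite{BF,CP,Glu}. This bounds the mass of the whole augmented solution, but does not say where the mass goes. The coefficients of the collector are discarded, so a collector that attracted all the noise would be perfect whatever the value of $\gamma$. Work on minimal $\ell_1$-norm interpolation \cite{CL,WDY,KP} concerns random designs, and does not allow most of the columns to be chosen freely. We know of no earlier lower bound for the grass in the image that holds for an arbitrary collector.

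Proposition~\ref{random} gives such a bound for a random model matrix and any collector independent of it. In the unweighted case the bound is sharp up to an absolute constant. The pixels always receive a share of order $K/(K+\Sigma)$, so no such collector improves on the random one by more than a constant factor. Proposition~\ref{fixed} treats a deterministic model matrix, which may be highly coherent, and a collector with a unitarily invariant law. For matrices of bounded norm it shows that $10K$ random columns do not remove the growth like $\sqrt N$, even with a constant weight. Both results assume that the noise is not vanishingly small; see \eqref{regime}. Proposition~\ref{tailored} shows that the invariance cannot be dropped.

The lower bounds have three steps. We first show that the dual solution is long for every collector, using the edge walk of Lovett and Meka \cite{LM}. A constant factor lost here would change the power of $\Sigma$ in the result, so the estimates of \cite{BF,CP,Glu} are not precise enough. Next, a long dual solution forces many pixels to be used. Finally, an expanding map of the noise space shows that a pixel in use is seldom very faint.

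Section~\ref{sec:array} describes an imaging matrix to which the results apply. Section~\ref{sec:l1} states them, Section~\ref{sec:imaging} derives their consequences, and Section~\ref{sec:disc} discusses their scope. The first two propositions are proved in the Appendix.

\section{Passive array imaging}\label{sec:array}
Consider $N$ equally spaced receivers that record one frequency from sources at a common range. In the paraxial model, after known phases are removed, a uniform grid across the field of view gives the columns
\begin{equation}\label{fourier}
a_k=N^{-1/2}\big(e^{2\pi i jk/K}\big)_{j=0}^{N-1},\qquad k=1,\dots,K=FN .
\end{equation}
Here $F$ is the number of pixels in a Rayleigh cell. We have $\Ac\Ac^*=FI$, so the stable rank $K/\|\Ac\|^2$ equals $N$, the number of cells.

Following \cite{MNPT}, the vicinity of a source at pixel $j$ consists of the pixels $k$ with $|\ip{a_j}{a_k}|\ge1/(3M)$. Two columns \eqref{fourier} at cyclic distance $d$ have inner product at most $F/(2d)$ in modulus. Hence all the vicinities together contain at most $M(3MF+1)$ pixels.

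\section{$\ell_1$ minimization with a noise collector}\label{sec:l1}
We write $\ip uv=u^*v$, and $\|\cdot\|$ for the Euclidean or operator norm. A \emph{uniform} vector is uniformly distributed on the unit sphere of $\mC^N$. A \emph{collector} is any $N\times\Sigma$ matrix $\Cc$ whose columns $c_j$ have length at most one. The \emph{random collector} has independent uniform columns. We assume that $[\Ac\,|\,\Cc]$ has rank $N$ and is independent of $g$, and that $\rho$ is deterministic with support $T$, $|T|=M$.

For a weight $\tau\ge1$, the image $x$ is obtained from
\begin{equation}\label{primal}
\min\ \tau\|x\|_1+\|y\|_1,\quad\text{subject to }\Ac x+\Cc y=b .
\end{equation}
The method of \cite{MNPT} is $\tau=1$. Our lower bounds hold for every measurable choice of a minimizer.

\begin{definition}
Fix a set of pixels $\Upsilon\supset T$. A false source is a nonzero entry of $x$ outside $\Upsilon$. The grass is $\In(x)=\sum_{k\notin\Upsilon}|x_k|$.
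\end{definition}

When $\Upsilon$ is the union of the vicinities, this is the incoherent remainder of \cite{MNPT}, counted in the image only. Throughout,
\[
P=K+\Sigma,\qquad L=5+\ln\frac PN,\qquad q=\Big(\frac{c_0N}{P}\Big)^{\tau^2},
\]
where $c_0>0$ is an absolute constant fixed in the Appendix. The first two propositions assume
\begin{equation}\label{regime}
N\ge100\,\tau^4L^2,\qquad \|\rho\|_1\le\frac{\delta\sqrt N}{2\tau L^{3/2}} .
\end{equation}
This holds for large $N$ if $\|\rho\|_1/\delta$ is bounded, $P$ is polynomial in $N$, and $\tau^2=O(\ln N)$.

\subsection{Main results}

\begin{proposition}\label{random}
Assume \eqref{regime}. Let $\Ac$ have $K>N$ independent uniform columns, and let $\Upsilon=T$.

\noindent(i) For every collector independent of $\Ac$, the expected number of false sources is at least $(K-M)q$, and $\E\,\In(x)\ge\delta(K-M)q/\sqrt{NL}$. In particular, for $\tau=1$,
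\begin{equation}\label{lower}
\E\,\In(x)\ \ge\ c_0\,\delta\,\frac{K-M}{K+\Sigma}\sqrt{\frac NL}.
\end{equation}
(ii) Let $\tau=1$ and $P\ge3N$, and let $\Cc$ be the random collector, independent of $\Ac$. If ties in \eqref{primal} are broken by least Euclidean norm, then, with an absolute constant $C$,
\begin{equation}\label{upper}
\E\,\In(x)\ \le\ C\,\delta\,\frac{K}{K+\Sigma}\sqrt{\frac NL}.
\end{equation}
\end{proposition}

Part (ii) comes from symmetry, because pixels and collector columns are then interchangeable. Part (i) says that a collector with no such symmetry, and with no restriction on its coherence, cannot do essentially better.

We turn to deterministic matrices. For the augmented system, duality gives
\[
\gamma=\max\{\|z\| : \|\Ac^*z\|_\infty\le1,\ \|\Cc^*z\|_\infty\le1\}.
\]
We call a collector \emph{isotropic} if $U\Cc$ has the law of $\Cc$ for every unitary $U$. Examples are the random collector and any fixed collector turned by a Haar unitary matrix.

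\begin{proposition}\label{fixed}
Assume \eqref{regime}. Let $\Ac$ be deterministic and $\Cc$ isotropic. Let $\kappa\ge1$ satisfy $\Pb(\gamma\le\kappa\sqrt N)\ge9/10$, and put
\[
H=\frac{Kq}{\kappa^2\|\Ac\|^2},\qquad \Lambda=\ln\frac{eK}{H}.
\]
Suppose $H\ge\max\{|\Upsilon|,L\}$. Then, with probability at least $1/2$, every minimizer has more than $H/(3\Lambda)$ false sources. Moreover,
\begin{equation}\label{lowerfixed}
\E\,\In(x)\ \ge\ \frac{\delta}{\sqrt N}\,\frac{H}{150\,\Lambda^{3/2}} .
\end{equation}
\end{proposition}

The condition on $\gamma$ is mild. If $\Ac\Ac^*=(K/N)I$, it holds with $\kappa=1$ for every collector. For the random collector with $\Sigma\ge2N$, it holds with an absolute $\kappa$ for every $\Ac$. Indeed, the matrix of the first $2N$ columns has smallest singular value bounded below by an absolute constant with probability $9/10$.

A collector that is aligned with the pixels can escape \eqref{lowerfixed}, even under both decoherence conditions of \cite{MNPT}.

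\begin{proposition}\label{tailored}
Let $\tau=1$, $M\ge1$ and $N\ge N_0(M)$, and let $\Ac$ be unitary. There is a collector with $\Sigma\le C_MN\ln N$ unit columns such that
\[
|\ip{a_k}{c_j}|<\frac1{3M}\quad\text{for all }k,j,\qquad |\ip{c_i}{c_j}|<\frac1{3M}\quad\text{for }i\ne j,
\]
and such that, for every $M$-sparse $\rho$, every $\delta>0$ and $\Upsilon=T$,
\[
\E\,\In(x)\le CM\delta\,\frac{\ln N}{\sqrt N}.
\]
Here $C$ is absolute and $C_M$ depends only on $M$.
\end{proposition}

All the proofs use the dual of \eqref{primal},
\begin{equation}\label{dual}
\max\ \re\ip bz,\quad\text{subject to }\|\Ac^*z\|_\infty\le\tau,\ \|\Cc^*z\|_\infty\le1 .
\end{equation}
Feasible points $(x,y)$ and $z$ are both optimal if and only if
\begin{equation}\label{slack}
\ip{a_k}z=\tau\frac{x_k}{|x_k|}\ \text{ when }x_k\ne0,\qquad \ip{c_j}z=\frac{y_j}{|y_j|}\ \text{ when }y_j\ne0 .
\end{equation}
The optimal value is a norm of $b$. It is differentiable almost everywhere, so the dual solution is almost surely unique.

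\begin{proof}[Proof of Proposition~\ref{tailored}]
After a rotation and a rescaling, $\Ac=I$ and $b=\rho+g$. Put $\mu=1/(4M)$, $m=\mu^{-2}$ and $\varepsilon=\mu^4/40$. Choose an integer $\nu$ with $(1+\mu/4)\cos(\pi/\nu)>1$.

We first work in a block of $B$ coordinates, with $B$ large in terms of $M$. Draw $\beta B^2$ independent columns. Each has a uniformly chosen support of size $m$, on which its entries are $\mu$ times independent, uniformly chosen $\nu$th roots of unity. For a suitable integer $\beta=\beta(M)$, some outcome has the following properties.
\begin{itemize}
\item[(a)] Two supports share at most four coordinates.
\item[(b)] Given a coordinate $i$, a set $J\not\ni i$ with $|J|\ge\varepsilon B$, and a root for each coordinate, some column has its support in $J\cup\{i\}$, is nonzero at $i$, and carries the given roots.
\end{itemize}
Indeed, (a) fails with probability at most $\beta^2B^4\binom m5(m/B)^5$. One column meets a given demand in (b) with probability $\nu^{-m}\binom{|J|}{m-1}/\binom Bm\ge c_M/B$. Thus (b) fails with probability at most $B(2\nu)^Be^{-c_M\beta B}$. For a large fixed $\beta$, both bounds tend to zero as $B$ grows. By (a), the two coherences are at most $\mu$ and $4\mu^2$, which are below $1/(3M)$.

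Call the block flat if its noise satisfies $\|g\|_1\ge\frac12\sqrt B\|g\|>0$. We claim that $x=0$ in a flat block without sources. Otherwise a dual solution has $|z_i|=1$ for some $i$. Let $J=\{j\ne i:|z_j|>\mu-\mu^2/2\}$. If $|J|\ge\varepsilon B$, apply (b) with the roots nearest to the phases of $z$. The resulting column has
\[
\re\ip cz\ge\mu\big[1+(m-1)(\mu-\mu^2/2)\big]\cos\frac\pi\nu\ge\Big(1+\frac\mu4\Big)\cos\frac\pi\nu>1,
\]
which is impossible. Hence $|J|+1\le2\varepsilon B$, and
\[
\re\ip gz\le(\mu-\mu^2/2)\|g\|_1+\sqrt{2\varepsilon B}\,\|g\|<\mu\|g\|_1 .
\]
But the vector with entries $\mu g_j/|g_j|$ is feasible for \eqref{dual} and has value $\mu\|g\|_1$. This proves the claim.

In any block, with or without sources, the grass is at most $2\|g\|_1$. Indeed, optimality gives $\|x\|_1+\|y\|_1\le\|\rho\|_1+\|g\|_1$. Let $w$ be the vector of phases of $\rho$, zero off $T$. Since $|\ip{c_j}w|\le M\mu<1$, pairing $x+\Cc y=\rho+g$ with $w$ gives $\sum_{k\in T}|x_k|+\|y\|_1\ge\|\rho\|_1-\|g\|_1$. Subtract the two inequalities.

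Now split the $N$ coordinates into blocks of sizes between $B_0=\lceil C'\ln N\rceil$ and $2B_0$, and use this construction in each. There are at most $2\beta B_0N$ columns, and \eqref{primal} separates over the blocks. Since $\E|g_1|=\sqrt\pi/2$, Gaussian concentration shows that all blocks are flat with probability at least $1-N^{-2}$, for an absolute $C'$. The blocks with sources contribute at most $4MB_0$ to the expected grass. By Cauchy--Schwarz, the others contribute at most $2(\E\|g\|_1^2)^{1/2}/N\le2$. Undoing the rescaling multiplies these bounds by $\delta/\sqrt N$.
\end{proof}

\section{Imaging consequences of Propositions \ref{random}--\ref{tailored}}\label{sec:imaging}
In this section $N\to\infty$, the quantities $M$ and $\|\rho\|_1/\delta$ are bounded, and $P$ is polynomial in $N$.

\subsection*{The size of the collector}
Let $\tau=1$, and let $\Ac$ be random as in Proposition~\ref{random}. A collector independent of $\Ac$ with $\E\,\In(x)=O(\delta)$ exists if and only if
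\[
\Sigma\gtrsim K\sqrt{N/\ln N}.
\]
Necessity follows from \eqref{lower}, since $L=O(\ln N)$. For such $\Sigma$ we also have $L\gtrsim\ln N$, so \eqref{upper} gives sufficiency.

\subsection*{Collectors with $10K$ columns}
Let $\Ac$ be deterministic with $\|\Ac\|=O(1)$, so that $N\le K=O(N)$. Let $|\Upsilon|=o(N)$, fix $\tau$, and take the random collector with $\Sigma=10K$. Then $H$ is of order $N$ and $\Lambda=O(1)$, so
\[
\E\,\In(x)\gtrsim\delta\sqrt N .
\]
This covers the array matrix \eqref{fourier} with fixed $F$, with $\Upsilon$ the union of the vicinities. For that matrix it covers every isotropic collector with $O(K)$ columns. It also covers unnormalized complex Gaussian columns with entries of variance $1/N$. Their lengths are all at most $2$ with probability tending to one. On this invariant event we may halve the columns and double $\tau$.

\subsection*{The size of the weight}
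In the setting of Proposition~\ref{random}(i), the expected number of false sources is at most one only if
\[
\tau^2\ge\frac{\ln(K-M)}{\ln\big(P/(c_0N)\big)} .
\]
When $P=O(N)$, every collector independent of $\Ac$ therefore needs $\tau\gtrsim\sqrt{\ln N}$. This is the order of the weight used in \cite{NC}.

\subsection*{The orientation of the collector}
Turn the collector of Proposition~\ref{tailored} by a Haar unitary matrix. Proposition~\ref{fixed} then applies with $\kappa=1$ and $H\gtrsim N/\ln N$. The expected grass rises from at most $\delta N^{-1/2+o(1)}$ to at least $\delta N^{1/2-o(1)}$, although the Gram matrix of the collector is unchanged.

\section{Discussion}\label{sec:disc}
For a random model matrix and the unweighted method, the random collector of \cite{MNPT} is optimal up to a constant among all collectors designed without reference to that matrix. With $10K$ columns it gains only a constant factor. Under the assumptions of Section~\ref{sec:imaging}, bounded grass needs many more columns, a weight, or a design that uses $\Ac$.

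Our constants are far from optimal, so the bounds describe growth rates and do not predict the experiments of \cite{MNPT}. They concern the number and total mass of the false sources, and do not imply that any one of them is bright. We have not shown that \eqref{lowerfixed} is sharp in general. We also leave open whether a tailored collector with $O(K)$ columns can give bounded grass for a redundant imaging matrix.

\appendix
\section{Proofs of Propositions~\ref{random} and \ref{fixed}}
By homogeneity we take $\delta=\sqrt N$. Then $b=\Ac\rho+g$ and $2\tau\|\rho\|_1\le N/L^{3/2}$. We set $c_0=e^{-100}$, so that $q=e^{-\tau^2(L+95)}$. Note that $L\ge5$. In the two lemmas the matrices are fixed, and $d_j$ denotes a column of $[\Ac\,|\,\Cc]$.

\begin{lemma}\label{walk}
Assume \eqref{regime}. With probability at least $4/5$, every solution $z$ of \eqref{dual} satisfies
\begin{equation}\label{long}
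\re\ip gz\ge\frac N{\sqrt L}\Big(1-\frac2L\Big),\qquad\text{and}\qquad\|g\|^2\le N\Big(1+\frac1L\Big).
\end{equation}
The same holds after deleting a column $a_k$, $k\notin T$, if the rank remains $N$.
\end{lemma}

\begin{proof}
We use a continuous form of the walk in \cite{LM}. Let $B_t$ be complex Brownian motion with $\E B_tB_t^*=tI$. Set $w_0=0$ and $dw_t=\Pi_t\,dB_t$. A column $d_j$ is frozen from the first time that $|\ip{d_j}{w_t}|=1$, and $\Pi_t$ projects onto the complex orthogonal complement of the frozen columns. The projection changes at most $N$ times, so the walk is well defined. It stays feasible for \eqref{dual}.

The process $\ip{d_j}{w_t}$ is a conformal martingale with clock $\int_0^t\|\Pi_sd_j\|^2ds\le t$. It is therefore a time change of a scalar complex Brownian motion $\beta$, with $\E|\beta_t|^2=t$ \cite[Chapter V]{RY}. By L\'evy's maximal inequality, $d_j$ is frozen at time $t$ with probability at most $2\Pb(|\beta_t|\ge1)=2e^{-1/t}$. So $w'_t=B_t-w_t$ satisfies
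\[
\E\|w'_{1/L}\|^2=\int_0^{1/L}\E\operatorname{rank}(I-\Pi_t)\,dt\le2P\int_0^{1/L}e^{-1/t}dt\le\frac{2Pe^{-L}}{L^2}=\frac{2e^{-5}N}{L^2}.
\]
Since $\Pi_t(I-\Pi_t)=0$, It\^o's formula gives
\[
d\re\ip{w_t}{w_t'}=\re\ip{\Pi_tw_t'+(I-\Pi_t)w_t}{dB_t}.
\]
The quadratic variation of this martingale grows at a rate of at most $(\|w_t\|^2+\|w_t'\|^2)/2$, which has mean $Nt/2$.

Realize the noise as $g=\sqrt L\,B_{1/L}=u+u'$, with $u=\sqrt L\,w_{1/L}$. We have
\[
\E\|u'\|^2\le2e^{-5}N/L,\qquad \E(\re\ip u{u'})^2\le N/4,\qquad \operatorname{Var}\|g\|^2=N .
\]
By Markov's inequality, $\|u'\|^2$, $|\re\ip u{u'}|$ and $|\|g\|^2-N|$ are all at most $N/(3L)$, except with probability $6e^{-5}+45L^2/(4N)<1/5$. In that case
\[
\re\ip gu=\|g\|^2-\|u'\|^2-\re\ip u{u'}\ge N(1-1/L).
\]
Every dual feasible $v$ has $|\ip{\Ac\rho}v|\le\tau\|\rho\|_1$. Comparing $z$ with the feasible point $u/\sqrt L$ gives $\re\ip gz\ge\re\ip gu/\sqrt L-2\tau\|\rho\|_1$, and \eqref{long} follows. The proof is unchanged if a column outside $T$ is deleted.
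\end{proof}

Among the minimizers of \eqref{primal}, let $(\hat x,\hat y)$ be the one for which
\[
\big(\In(x),|x_1|,\dots,|x_K|,|y_1|,\dots,|y_\Sigma|\big)
\]
is lexicographically least. It is unique, because \eqref{slack} fixes the phases. It is semialgebraic in the data and the matrices, hence measurable. It has the least grass, so it suffices to bound $\In(\hat x)$ from below.

\begin{lemma}\label{slide}
For every pixel $k$ and every $R\ge1$,
\[
\E|\hat x_k|\ge\frac{\Pb(\hat x_k\ne0)-e^{-R^2}}{7R}.
\]
\end{lemma}

\begin{proof}
Put $s=1/(2R)$ and $E=\{g:\hat x_k\ne0,\ |\ip{a_k}g|\le R\}$. Then $\Pb(E)\ge\Pb(\hat x_k\ne0)-e^{-R^2}$. On $E$ define
\[
\omega(g)=\hat x_k/|\hat x_k|,\qquad \Psi(g)=g+s\,\omega(g)\,a_k .
\]

We first show that $\Psi$ increases $|\hat x_k|$ by $s$. Take a dual solution $z$ at $g$. For each of its tight constraints let $\omega_j$ be the phase of $\ip{d_j}z$. By \eqref{slack}, the moduli of the minimizers form the polytope $\{t\ge0:\sum_jt_j\omega_jd_j=b\}$, where $j$ runs over the tight constraints. Let $\hat t$ be the selected point, and let $t'$ be obtained by adding $s$ to $\hat t_k$. By \eqref{slack}, $t'$ and $z$ are optimal at $\Psi(g)$. The points $\hat t$ and $t'$ have the same zero entries, so their polytopes have the same feasible directions at these points. A point is lexicographically least exactly when no feasible direction improves it. Hence $t'$ is the selected point at $\Psi(g)$.

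Next, let $g,g'\in E$ with $g-g'=\zeta a_k$, and let $z,z'$ be their dual solutions. Optimality of $z$ and $z'$, together with \eqref{slack}, gives
\[
0\le\re\ip{g-g'}{z-z'}=\tau\re\big[\bar\zeta\,(\omega(g)-\omega(g'))\big].
\]
Thus $\|\Psi(g)-\Psi(g')\|\ge\|g-g'\|$. On each complex line parallel to $a_k$, the map $\Psi$ is injective with a $1$-Lipschitz inverse, so it does not decrease the area of any measurable set. Also $\|\Psi(g)\|^2-\|g\|^2\le2sR+s^2\le5/4$. Integrating the density $\pi^{-N}e^{-\|g\|^2}$ line by line, we get
\[
\Pb(|\hat x_k|\ge s)\ge\Pb(\Psi(E))\ge e^{-5/4}\,\Pb(E).
\]
The lemma follows because $2e^{5/4}<7$.
\end{proof}

The bound of Lemma~\ref{slide} is linear in the probability, so it remains true after averaging over random matrices.

\begin{proof}[Proof of Proposition~\ref{random}]
(i) We leave out one constraint, as in the sampling lemma of \cite{GW}. Fix $k\notin T$. The problem without $a_k$ almost surely has rank $N$ and a unique dual solution $z^{(k)}$, which is independent of $a_k$. If a minimizer of the full problem has $x_k=0$, the two problems have the same value. The full dual solution then equals $z^{(k)}$, so $|\ip{a_k}{z^{(k)}}|\le\tau$. Hence $|\ip{a_k}{z^{(k)}}|>\tau$ forces $x_k\ne0$ in every minimizer.

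By Lemma~\ref{walk} and Cauchy--Schwarz, with probability at least $4/5$,
\[
\|z^{(k)}\|^2\ge\frac{N(L-2)^2}{L^2(L+1)}\ge\frac N{L+12}.
\]
A uniform vector $a$ satisfies $\Pb(|\ip az|>\tau)=(1-\tau^2/\|z\|^2)_+^{N-1}$. Put $\lambda=\tau^2(L+12)\le3.4\,\tau^2L$. By \eqref{regime}, $\lambda^2/N<0.12$, and so
\[
\Pb\big(|\ip{a_k}{z^{(k)}}|>\tau\big)\ge\tfrac45(1-\lambda/N)^{N}\ge\tfrac45e^{-\lambda-\lambda^2/N}\ge0.7\,e^{-\lambda}\ge q .
\]
Lemma~\ref{slide} with $R^2=\lambda+2\le4\tau^2L$ gives $\E|\hat x_k|\ge e^{-\lambda}/(28\tau\sqrt L)\ge q/\sqrt L$. Summing over $k\notin T$ proves (i).

(ii) The $P-M$ columns outside $T$ are exchangeable, and the rule for ties respects permutations. Therefore
\[
\E\,\In(x)\le\frac{K-M}{P-M}\,\E(\|x\|_1+\|y\|_1)\le\frac KP\big(\|\rho\|_1+\E f(g)\big),
\]
where $f(v)$ is the least $\ell_1$-norm of a representation of $v$ by all $P$ columns. By \eqref{regime}, it remains to show that $\E f(v)\lesssim\sqrt{N/L}$ for a fixed unit vector $v$. Estimates of this kind are known \cite{Glu,Woj}. We obtain the version in expectation by greedy encoding, as in \cite{VST}.

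Set aside $2N$ columns, and form $N$ groups of $n=\lfloor P/N\rfloor-2\ge1$ columns from the others. Start with the residual $v$. In each group, subtract its projection onto the column best correlated with it. The normalized correlations are independent copies of a variable $\xi$ with $\Pb(\xi^2\ge t)=1-(1-(1-t)^{N-1})^n$. At $t=\ln(2n)/(2N)$ this probability exceeds $1/3$, so $\alpha=\E\xi^2\gtrsim L/N$. Each step multiplies the expected length of the residual by at most $1-\alpha/2$. The expected total cost is thus at most $2\E\xi/\alpha\le2/\sqrt\alpha$. The last residual $v'$ has $\E\|v'\|\le e^{-N\alpha/2}\le(N\alpha)^{-1/2}$.

The columns set aside are the normalized columns of an independent $N\times2N$ complex Gaussian matrix $G$. They represent $v'$ at a cost of at most $\|G\|_F\|G^+v'\|$. The inverse Wishart mean is $\E(GG^*)^{-1}=I/N$, so by Cauchy--Schwarz this cost has mean at most $\sqrt{2N}\,\E\|v'\|$. Altogether $\E f(v)\le(2+\sqrt2)/\sqrt\alpha$.
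\end{proof}

The last proof uses the geometric Brascamp--Lieb inequality \cite{Bar} in the following form. Let $h$ be a standard Gaussian vector, and let orthogonal projections $\Pi_k$ and weights $\theta_k>0$ satisfy $\sum_k\theta_k\Pi_k\preceq I$. Then, for Borel sets $F_k$,
\begin{equation}\label{BL}
\Pb(\Pi_kh\in F_k\text{ for all }k)\le\prod_k\Pb(\Pi_kh\in F_k)^{\theta_k}.
\end{equation}
The usual statement has $\sum_k\theta_k\Pi_k=I$. One reduces to it by adding the spectral projections of the remainder, with no condition on them.

\begin{proof}[Proof of Proposition~\ref{fixed}]
Put $s_0=H/(3\Lambda)$. The number of sets $S$ of $\lfloor s_0\rfloor$ pixels is at most $(eK/s_0)^{s_0}\le e^H$. For each of them let
\[
V=\operatorname{span}\{a_k:k\in\Upsilon\cup S\},\qquad W=V^\perp .
\]
Then $\dim V\le2H$. Since $\|\Ac\|^2\ge K/N$, we also have $\kappa^2H\le qN$.

Let $z_S$ be the dual solution of the problem that keeps only $\Cc$ and the pixels in $\Upsilon\cup S$. Put $z_S=0$ if these columns do not span $\mC^N$; in that case they almost surely cannot represent $b$. As in the previous proof, if a minimizer of the full problem has its image supported in $\Upsilon\cup S$, then almost surely the full dual solution $z$ equals $z_S$. We show that this is unlikely to happen for any $S$.

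\emph{The projection of $z$ onto every $W$ is long.} Since $\E e^{\|\Pi_Vg\|^2/2}=2^{\dim V}$, we have $\Pb(\|\Pi_Vg\|^2>8H)\le e^{-2H}$. Therefore, except with probability $1/5+1/10+e^{-H}$, three things hold: \eqref{long}, the bound $\|z\|\le\tau\kappa\sqrt N$, and $\|\Pi_Vg\|^2\le8H$ for all $S$. In this case
\[
|\ip g{\Pi_Vz}|\le\tau N\sqrt{8q}\le N/L^{3/2}.
\]
With \eqref{long} and Cauchy--Schwarz this gives, for all $S$,
\begin{equation}\label{longW}
\|\Pi_Wz\|^2\ge\frac{N(L-3)^2}{L^2(L+1)}\ge\frac N\ell,\qquad \ell=L+33 .
\end{equation}

\emph{If $z_S$ has a long projection, it is rarely feasible.} Fix $S$. A unitary matrix $U$ that fixes $V$ pointwise preserves the law of $(\Cc,g)$ and sends $z_S$ to $Uz_S$. Condition on $v=\Pi_Vz_S$ and on $r=\|\Pi_Wz_S\|\ge\sqrt{N/\ell}$. Then $z_S$ has the law of $v+rh/\|h\|$, with $h$ standard complex Gaussian in $W$. Let $p$ be the conditional probability that $\|\Ac^*z_S\|_\infty\le\tau$.

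We have $\E(\|h\|-\sqrt{\dim W})^2\le1$, so $\|h\|$ is within $2$ of $\sqrt{\dim W}$ with probability at least $3/4$. Put $\eta=\ell^{-1/2}$, and cover this range by at most $3/\eta$ intervals of length $2\eta$. We find $r_0\in[0,\sqrt N+2]$ with $\Pb(|\|h\|-r_0|\le\eta)\ge\eta/4$. The length and the direction of $h$ are independent, so
\begin{equation}\label{shell}
\frac{\eta\,p}4\le\Pb\big(|\ip{a_k}{r_0v/r+h}|\le t\text{ for all }k\big),\qquad t=\frac{\tau r_0}{r}+\eta\le\tau\sqrt\ell\Big(1+\frac2L\Big).
\end{equation}

Since $\sum_k\|\Pi_Va_k\|^2\le2H\|\Ac\|^2\le K/(2L)$, at least $K/2$ pixels have $\|\Pi_Wa_k\|^2\ge1-1/L$. Among discs of a given radius, the centered one has the largest Gaussian measure. For each of these pixels, the condition in \eqref{shell} therefore fails with probability at least
\[
\exp\Big(-\frac{t^2}{1-1/L}\Big)\ge e^{-\tau^2(L+90)}\ge e^5q .
\]
Apply \eqref{BL} in $W$ to the complex lines spanned by these $\Pi_Wa_k$, with the weights $\theta_k=\|\Pi_Wa_k\|^2/\|\Ac\|^2$. This is allowed because $\Pi_W\Ac\Ac^*\Pi_W\preceq\|\Ac\|^2I$. The weights sum to at least $2K/(5\|\Ac\|^2)$, and we obtain
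\[
p\le4\sqrt\ell\,\exp\Big(-\frac{2e^5Kq}{5\|\Ac\|^2}\Big)\le4\sqrt\ell\,e^{-50H}\le e^{-2H},
\]
where the last step uses $H\ge L\ge5$.

\emph{Conclusion.} By a union bound, except with probability $e^{-H}$, no $z_S$ is feasible for \eqref{dual} and has $\|\Pi_Wz_S\|^2\ge N/\ell$. The vector $z$ has both properties when \eqref{longW} holds. So, with probability at least $7/10-2e^{-5}>1/2$, we have $z\ne z_S$ for all $S$. Every minimizer then has more than $s_0$ false sources.

In particular $\sum_{k\notin\Upsilon}\Pb(\hat x_k\ne0)\ge s_0/2$. Summing Lemma~\ref{slide} over $k\notin\Upsilon$ with $R^2=\ln(4K/s_0)\le3\Lambda$ gives
\[
\E\,\In(\hat x)\ge\frac{s_0}{28\sqrt{3\Lambda}}\ge\frac H{150\,\Lambda^{3/2}} .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BF} I. B\'ar\'any and Z. F\"uredi, Approximation of the sphere by polytopes having few vertices, \emph{Proc. Amer. Math. Soc.} 102 (1988), 651--659.
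\bibitem{Bar} F. Barthe, On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} 134 (1998), 335--361.
\bibitem{BA} S. Brugiapaglia and B. Adcock, Robustness to unknown error in sparse regularization, \emph{IEEE Trans. Inform. Theory} 64 (2018).
\bibitem{CP} B. Carl and A. Pajor, Gelfand numbers of operators with values in a Hilbert space, \emph{Invent. Math.} 94 (1988), 479--504.
\bibitem{CL} N. Chatterji and P. Long, Foolish crowds support benign overfitting, \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{GW} B. G\"artner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, \emph{Discrete Comput. Geom.} 25 (2001).
\bibitem{Glu} E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, \emph{Math. USSR-Sb.} 64 (1989).
\bibitem{KP} G. Kur and R. Pathak, Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity, arXiv:2607.07694 (2026).
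\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015).
\bibitem{MNPT} M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, Imaging with highly incomplete and corrupted data, arXiv:1908.01479 (2019).
\bibitem{NC} M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, The Noise Collector for sparse recovery in high dimensions, \emph{Proc. Natl. Acad. Sci. USA} 117 (2020); arXiv:1908.04412.
\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{VST} R. Venkataramanan, T. Sarkar and S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{WDY} G. Wang, K. Donhauser and F. Yang, Tight bounds for minimum $\ell_1$-norm interpolation of noisy data, \emph{Proc. AISTATS} (2022).
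\bibitem{Woj} P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, \emph{Found. Comput. Math.} 10 (2010), 1--13.
\end{thebibliography}
\end{document}
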